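\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\gmax}{g_{\max}}
\newcommand{\Vlo}{V_{\mathrm{lo}}}
\newcommand{\Vhi}{V_{\mathrm{hi}}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Alg}{Alg}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\Row}{Row}

\title{Byzantine Packing Integer Programs\\ Below the Logarithmic Budget}
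\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online Packing Integer Programs (PIPs) with $d$ constraints in the Byzantine Secretary model, where benign columns arrive at random times and are mixed with any number of adversarial ones. Argue, Gupta, Molinaro, and Singla gave a constant-competitive algorithm for polylogarithmic budgets, and Ghuge, Singla, and Wang raised the ratio to $1-\eps$. These algorithms need budgets of order at least $\log d$, even if each column has only two nonzero entries. Without adversarial columns, a constant budget suffices for such programs.

We show that if the benign columns have at most $\Delta$ nonzero entries, then a budget of $O(\eps^{-2}\min\{\Delta\log\frac{\log d}{\eps},\,\log\frac d\eps\})$ suffices for the ratio $1-\eps$, with no estimate of the optimum. For sparse programs this improves the dependence on $d$ exponentially. We also prove a lower bound: the budget needed for a constant ratio is $\Theta(\Delta\log\log d)$ whenever $\Delta\le(\log d)^{0.99}$, and our bound is optimal within a factor $O(\log\log d)$ for every $\Delta$. Finally, we give robust algorithms for all budgets $B\ge2$.
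\end{abstract}

\section{Introduction}

Many online allocation problems are instances of the \emph{packing integer program} (PIP)
\[
\max\big\{\langle c,x\rangle \;\big|\; Ax\le B\cdot\one,\ x\in\{0,1\}^n\big\},\qquad A\in[0,1]^{d\times n}.
\]
The rows are resources. The columns are requests, each of which must be accepted or rejected on arrival. Often there are very many resources, and each request uses only a few of them. When the columns come in random order, this sparsity determines how large the budget has to be. Kesselheim, Radke, T\"onnis, and V\"ocking~\cite{KRTV} showed that with at most $\Delta$ nonzero entries per column, $B=\Omega(\eps^{-2}\log 2\Delta)$ suffices for a $(1-\eps)$-approximation, however large $d$ is.

The \emph{Byzantine Secretary} model~\cite{BGSZ,KM} asks how much of this survives corruption of the input. The \emph{green} columns $\G$ arrive at independent uniform times in $[0,1]$, the \emph{red} columns arrive at times fixed by an adversary, and the colors are hidden. The benchmark is $\OPT(\G\setminus\gmax)$, the optimum over the green columns other than the most valuable one. One cannot compete with $\OPT(\G)$ without side information~\cite{BGSZ}.

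Argue, Gupta, Molinaro, and Singla~\cite{AGMS} gave the first algorithm for PIPs in this model. Their main theorem obtains a constant fraction of the benchmark when $B$ is at least $\mathrm{poly}(\log n)$ and $\Omega(\log d\cdot\log\log n)$. Ghuge, Singla, and Wang~\cite{GSW} then obtained the ratio $1-\eps$ for budgets $\widetilde\Omega(\eps^{-2})$, using exponential prices initialized from an estimate of the optimum. In both results the budget grows at least logarithmically with $d$, however sparse the columns are. This leads to our question:
\begin{quote}
\emph{Can robust algorithms work with budgets far below $\log d$? How much budget does a sparse program need in order to tolerate adversarial columns?}
\end{quote}
We show that the answer differs from the known robust bounds and from the random-order bound. Over a wide range of $\Delta$, it is linear in $\Delta$ and doubly logarithmic in $d$.

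\subsection{Our Results}

Throughout, $d\ge4$, $\eps\in(0,\frac12]$, $\log$ is to base $2$, and $C$ is a large absolute constant. We write $\Delta$ for a known bound on the number of nonzero entries in a green column. Red columns are unrestricted, and $\Delta=d$ covers all PIPs. All guarantees on value are in expectation.

\medskip\noindent\textbf{Near-Optimal Value for Sparse PIPs.} Our main result is the following.

\begin{theorem}[Robust Sparse PIPs]\label{thm:main}
There is an algorithm for PIPs in the Byzantine Secretary model with value at least $(1-\eps)\OPT(\G\setminus\gmax)$ whenever
\[
B\;\ge\;\frac{C}{\eps^2}\cdot\min\Big\{\Delta\log\frac{\log d}{\eps}\,,\ \log\frac d\eps\Big\}.
\]
It needs neither $n$ nor an estimate of the optimum.
\end{theorem}

This improves both the ratio and the budget in the main theorem of~\cite{AGMS}. For fixed $\Delta$ and $\eps$, the budget is $O(\log\log d)$, compared to $\Omega(\log d)$ in~\cite{AGMS,GSW}. With a very crude estimate we can also compete with the whole green optimum.

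\begin{theorem}[Robust Sparse PIPs with an Estimate]\label{thm:estimate}
Given $\OPT(\G)$ to within a known factor $\beta\ge2$, a deterministic algorithm has value at least $(1-\eps)\OPT(\G)$ whenever
$B\ge C\eps^{-2}\min\{\Delta\log\frac{\log(\beta d)}{\eps},\,\log\frac{d\log\beta}{\eps}\}$.
\end{theorem}

(Both theorems are proved in \S\ref{sec:pip} and \S\ref{sec:scale}.)

\medskip\noindent\textbf{A Matching Lower Bound.} In view of~\cite{KRTV}, one might hope to replace $\Delta$ by $\log\Delta$, or to remove $d$ altogether. Neither is possible.

\begin{theorem}[Budget Lower Bound]\label{thm:lower}
Fix $\rho\in(0,1)$. There is $c=c(\rho)>0$ such that, for all large $d$, an algorithm with value $\rho\cdot\OPT(\G\setminus\gmax)$ on all instances requires
\begin{enumerate}
\item[(i)] $B=\Omega_\rho\big(\Delta\log\frac{\log d}{\Delta\log2\Delta}\big)$ if $\Delta\log 2\Delta\le c\log d$, and
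\item[(ii)] $B=\Omega_\rho\big(\frac{\log d}{\log\log d}\big)$ otherwise.
\end{enumerate}
This holds even if all columns are $0/1$ vectors with at most $\Delta$ ones, and $n$ and $\OPT(\G)$ are known.
\end{theorem}

(See \S\ref{sec:lower}.) So for any fixed ratio in $(0,1)$ and any $\Delta\le(\log d)^{1-\Omega(1)}$, the budget needed is $\Theta(\Delta\log\log d)$. For larger $\Delta$ our bounds differ by a factor $O(\log\log d)$. We leave open this gap, as well as the exact dependence on $\eps$.

\medskip\noindent\textbf{Arbitrary Budgets.} We also give guarantees below the threshold (see \S\ref{sec:small}).

\begin{theorem}[Small Budgets]\label{thm:small}
For every $B\ge2$ there are algorithms whose ratios against $\OPT(\G\setminus\gmax)$ are
\[
\Omega\Big(\Delta^{-\frac1{B-1}}\cdot\min\Big\{1,\frac{B}{\Delta\log(\Delta\log d)}\Big\}\Big)
\qquad\text{and}\qquad
\Omega\Big(d^{-\frac1{B-1}}\cdot\min\Big\{1,\frac{B}{\log\log d}\Big\}\Big).
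\]
\end{theorem}

Once $B\ge\log\log d$, the second ratio matches the guarantee $\Omega(d^{-1/(B-1)})$ that~\cite{KRTV} obtain for general matrices with no red columns.

\subsection{Our Techniques}

\paragraph{Pricing.} The right price for a row may lie anywhere in a range of ratio $\mathrm{poly}(d)$, even when the optimum is known. An exponential price needs $\Omega(\log d)$ sales to cross this range. We instead keep one test for each power of two $P$ in the range. The test checks that the revenue keeps up with $B\int\min\{p(t),P\}\,dt$, where $p(t)$ is the price. We choose the price so that neither a sale nor the passage of time increases the total weight of the tests. The error is then logarithmic in the number of tests, and so doubly logarithmic in $d$. This way of passing many continuous tests at once is \emph{defensive forecasting}~\cite{VTS}; see also~\cite{KF}.

To use these prices we split the value into revenue and utility, as is usual for posted prices~\cite{FGL}. The key point is that a row cannot cost an item more than the item's value, so capped prices are all we need to control. Each item is charged for the errors of $\Delta$ rows, which gives $\Delta\log\log d$. For dense programs we first merge the rows by multiplicative weights and learn one scalar price, as in~\cite{AGMS}.

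\paragraph{Finding the scale.} Without an estimate, we must decide online which tests to run. As in~\cite{BGSZ,AGMS}, we either learn the scale or profit from very valuable red items. To avoid any dependence on $n$, we let items take turns at proposing the scale. An item earns more time when a later item beats it. If overestimates earn much time, then betting on a random proposal is profitable. Otherwise, a green item of about the right value makes the right scale appear soon after it arrives.

\paragraph{The lower bound.} An increasing sequence of red items can hide a green item~\cite{BGSZ}. With gaps drawn from geometrically shrinking ranges (cf.~\cite{GST}), a sequence of length $k$ needs $2^{O(k)}$ value levels. We split time into $\Delta$ windows, and let each row of a green item hide it during one window only. A row can then restart its gaps in every window, so it holds $\Omega(\Delta k)$ red items within $\Delta2^{O(k)}$ levels. Each red item recursively gets $\Delta-1$ rows of its own, so that its column looks green too.

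\subsection{Further Related Work}

For random-order packing LPs see~\cite{AWY,KRTV,AD,GM}. A budget of $\Omega(\eps^{-2}\log d)$ is necessary there for dense matrices~\cite{AWY}. For a single Byzantine knapsack, Bradac et al.~\cite{BGSZ} get the ratio $1-\eps$ when $B\ge\mathrm{poly}(\eps^{-1}\log n)$. Kesselheim and Molinaro~\cite{KM} treat knapsacks whose corruptions come in bursts, and Garg et al.~\cite{GKRS} treat matching and submodular maximization with injected items.

\section{Byzantine Packing with Sparse Columns}\label{sec:pip}

Item $e$ has a value $c_e\ge0$, a column $a_e\in[0,1]^d$, and an arrival time $t_e\in[0,1]$, all revealed when it arrives. The adversary fixes the items, their colors, and the red arrival times, with an order for ties. The green times are drawn afterwards. After rescaling, all rows have the same budget $B\ge1$. For a set $S$ of items, $\OPT(S)$ is the \emph{fractional} optimum over $S$; our algorithms return integral solutions. The next definition lets us treat sparse and dense programs together.

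\begin{definition}
An instance is \emph{$(\Delta,D)$-sparse} if its rows are partitioned into known \emph{blocks} of size at most $D$, and each green column has nonzero entries in at most $\Delta$ blocks. We write $e\sim b$ if $a_e$ has a nonzero entry in block $b$.
\end{definition}

Every instance is $(1,d)$-sparse, and column sparsity $\Delta$ means $(\Delta,1)$-sparse.

\begin{theorem}\label{thm:formal}
For $(\Delta,D)$-sparse instances there is an algorithm that is always feasible and has expected value at least
\[
\bigg(1-O\Big(\sqrt{\tfrac{\log D+\Delta\log(B\log d)}{B}}\Big)\bigg)\OPT(\G\setminus\gmax).
\]
Given $\OPT(\G)$ to within a factor $\beta$, a deterministic algorithm has the same guarantee against $\OPT(\G)$, with $\log(\beta d)$ in place of $\log d$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:estimate} follow by using $(\Delta,1)$ when the first term attains the minimum, and $(1,d)$ otherwise. In the former case $\Delta$ is at most the second term, so the $\log\Delta$ arising from $\log B$ is absorbed.

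\subsection{Algorithm Outline}

The algorithm has parameters $\eta$ and $m$ satisfying
\begin{equation}\label{eq:params}
\eta\le\tfrac1{12},\qquad m\ge B,\qquad \Delta\ln(m+1)\le\eta^2B.
\end{equation}
Put $R:=\ln(m+1)/\eta$ and $K:=\lfloor(1-4\eta)B\rfloor$. Then $12\le R\le\eta B/\Delta$, $B\ge144$, and $K\ge(1-5\eta)B\ge B/2$.

The times $1/K,2/K,\dots,1$ are \emph{ticks}. An item arriving exactly at a tick is handled before the tick. A \emph{level} is an integer power of two, possibly smaller than $1$. Levels may be \emph{opened} at time $0$ or immediately after a tick, and they then stay open. At most $m$ levels are ever opened.

\begin{definition}\label{def:ref}
A \emph{reference solution at scale $V>0$} consists of a feasible $x\in[0,1]^{\G}$ and values $0\le\bar c_e\le\min\{c_e,3V\}$ with $\sum_ex_e\bar c_e\le4V$. Given $V$, let $T$ be the first time at which all levels in $[\frac V{dB},6V]$ are open, or $T=1$ if this never happens.
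\end{definition}

We will collect nearly all the value of a reference solution that arrives after $T$. In \S\ref{sec:market} we price one block, and in \S\ref{sec:combine} we combine the blocks. The next lemma, proved in \S\ref{sec:scale}, shows that little is lost before $T$.

\begin{lemma}[Finding the Scale]\label{lem:scale}
There is an online procedure \textsc{Open} that opens at most $m_0:=4B^3(2\log(8dB^5)+1)$ levels, and an online procedure \textsc{Bet} that picks items of total load at most $2$ in each row, with the following property. If $V:=\OPT(\G\setminus\gmax)>0$, then either \textsc{Bet} has expected value at least $V$, or some reference solution at scale $V$ satisfies
\[
\sum_{e\in\G}x_e\bar c_e\Pr[t_e>T]\ \ge\ \big(1-O(1/B)\big)V.
\]
\end{lemma}

\subsection{Algorithm for a Single Block}\label{sec:market}

Each block runs its own copy of Algorithm~\ref{alg:market}, which sells one divisible good. For a level $P$, let $\phi_P(p):=\min\{p/P,1\}$.

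\begin{algorithm}[H]
\caption{\textsc{Market}}\label{alg:market}
\begin{algorithmic}[1]
\State Start with $w_0\gets1$. When a level $P$ is opened, create a weight $w_P\gets1$.
\State At all times, the price $p$ is the solution of $\sum_{P\text{ open}}w_P\phi_P(p)=w_0$ if $w_0<\sum_{P\text{ open}}w_P$, and is $\infty$ otherwise. Nothing is sold at price $\infty$.
\State On a sale of size $y\in(0,1]$ at price $p$, or on a tick at price $p$ (with $y:=-1$), set
\[
w_0\gets w_0(1+\eta y),\qquad w_P\gets w_P\big(1-\eta y\,\phi_P(p)\big)\quad\text{for all open }P.
\]
\end{algorithmic}
\end{algorithm}

The price is well defined, because $\sum_Pw_P\phi_P(p)$ increases continuously and strictly from $0$ until it reaches $\sum_Pw_P$. Let $p(t)$ be the price determined by the events strictly before time $t$, and let $\Rev(t)$ be the sum of $py$ over the sales strictly before $t$.

\begin{lemma}[Guarantee of \textsc{Market}]\label{lem:market}
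The following hold for every sequence of sales.
\begin{enumerate}
\item[(i)] The total size sold is at most $(K+R)/(1-\eta)\le B$.
\item[(ii)] Let $T$ be $0$ or a tick, and suppose that a level $P\in[Q,2Q)$ is open from time $T$ on. Then for all $t\ge T$,
\[
B\int_T^t\min\{p(s),Q\}\,ds\ \le\ (1+12\eta)\big(\Rev(t)+3RQ\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
An update changes the total weight by $\eta y\,(w_0-\sum_Pw_P\phi_P(p))$. This is zero if $p<\infty$. If $p=\infty$, the update is a tick and the change is nonpositive. Hence every weight stays in $(0,m+1]$.

Suppose a weight has been multiplied by factors $1+\eta\xi$ whose $\xi$'s sum to $X^+$, and by factors $1-\eta\xi$ whose $\xi$'s sum to $X^-$, where each $\xi\in[0,1]$. Since $(1\pm\eta)^\xi\le1\pm\eta\xi$, we get $(1+\eta)^{X^+}(1-\eta)^{X^-}\le m+1$. By concavity, $\ln(1+\eta)\ge(1-\eta)\ln\frac1{1-\eta}\ge(1-\eta)\eta$. Therefore
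\begin{equation}\label{eq:weight}
X^+\le(X^-+R)/(1-\eta).
\end{equation}
For $w_0$, the sum $X^+$ is the total size sold and $X^-\le K$. This proves (i).

For $w_P$ just before time $t$, we have $X^-\le\Rev(t)/P$, and $X^+$ is at least the sum of $\phi_P(p)$ over the ticks in $(T,t)$. A sale raises $w_0$ and lowers the other weights, so the price is nondecreasing between consecutive ticks. Bound the price in each interval by its value at the closing tick, and bound the integrand by $Q$ on the last piece. Then \eqref{eq:weight} gives
\[
K\int_T^t\min\{p(s),Q\}\,ds\ \le\ Q+PX^+\ \le\ Q+\frac{\Rev(t)+RP}{1-\eta}\ \le\ \frac{\Rev(t)+3RQ}{1-\eta}.
\]
Finally, $B/((1-\eta)K)\le1/(1-6\eta)\le1+12\eta$.
\end{proof}

\subsection{A Robust PIP Algorithm via Combining the Blocks}\label{sec:combine}

Each block $b$ maintains a probability vector $(\lambda_j)_{j\in b}$. Unless stated otherwise, $\lambda_j$ is proportional to $(1+\eta)^{\load_j}$, where $\load_j$ is the load that the accepted items put on row $j$. All blocks share the same open levels. We also allow items to be \emph{vetoed}, an option used only in \S\ref{sec:small}.

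\begin{algorithm}[H]
\caption{\textsc{SparsePIP}}\label{alg:pip}
\begin{algorithmic}[1]
\For{each arriving item $e$ that is not vetoed}
\State Let $y_{eb}:=\sum_{j\in b}\lambda_ja_{ej}$, and let $p_b$ be the current price in block $b$.
\If{$c_e\ge\sum_{b:\,y_{eb}>0}p_by_{eb}$}
\State Accept $e$, and record a sale of size $y_{eb}$ in each block with $y_{eb}>0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Attach the algorithm's random coins to the items in advance. Call a random function $f(t)\ge0$ \emph{causal} if, given these coins, it is determined by the green arrivals strictly before $t$. Examples are $p_b(t)$, $\Rev_b(t)$, $\one(t>T)$, and the size $y_{eb}(t)$ that $e$ would have at time $t$. For a green $e$, let $f^{-e}$ be the same function in the run where $e$ never arrives. It is independent of $t_e$, and it agrees with $f$ on $[0,t_e]$. Hence
\begin{equation}\label{eq:causal}
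\E f(t_e)\ =\ \E\int_0^1f^{-e}(t)\,dt\ =\ \E\int_0^1f(t)\,\frac{\one(t_e\ge t)}{1-t}\,dt.
\end{equation}

Fix a reference solution at scale $V$. From here on, sums over $e$ in this section range over green items. For each block define
\[
V_b:=\frac Vd+\sum_{e\sim b}x_e\bar c_e,\qquad
\hat a_{eb}:=\one(e\sim b)\cdot\min\Big\{1,\frac{\eta B\,\bar c_e}{V_b}\Big\}.
\]
Then $V_b\le5V$, $\sum_bV_b\le5\Delta V$, and $\sum_ex_e\hat a_{eb}\le\eta B$. We view $\hat a_{\cdot b}$ as an auxiliary row that measures how fast value arrives at block $b$.

A \emph{schedule} is a family of causal functions $z_e(t)\in[0,x_e]$ such that for all times $t$, rows $j$, and blocks $b$,
\begin{equation}\label{eq:schedule}
\sum_{e:\,t_e\ge t}z_e(t)\,a_{ej}\le(1-t)B,\qquad
\sum_{e:\,t_e\ge t}z_e(t)\,\hat a_{eb}\le4(1-t)\eta B.
\end{equation}
A routine concentration argument, given in Appendix~\ref{app:schedule}, provides a schedule close to $x$.

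\begin{lemma}\label{lem:schedule}
If $\ln D+\Delta\ln(m+1)\le\eta^2B$, then some schedule has $\E z_e(t_e)\ge(1-8\eta)x_e$ for all $e\in\G$.
\end{lemma}

The main step of the analysis is to compare the algorithm with an arbitrary schedule.

\begin{lemma}[Value of \textsc{SparsePIP}]\label{lem:value}
For any causal choice of the vectors $\lambda$, any veto rule, and any schedule, the value $\Alg$ of the accepted items satisfies $\E\Alg\ge\E\Gain-O(\eta)V$, where
\[
\Gain:=\sum_e\bar c_e\,z_e(t_e)\,\one(t_e>T\text{ and $e$ is not vetoed}).
\]
\end{lemma}

\begin{proof}
Let $\Rev_b$ be the final revenue of block $b$. An item that is not vetoed, whether red or green, contributes $(c_e-\sum_bp_by_{eb})^+$ to $\Alg-\sum_b\Rev_b$, with the convention $\infty\cdot0=0$. In particular $\sum_b\Rev_b\le\Alg$. For a green item,
\[
\Big(c_e-\sum_bp_by_{eb}\Big)^+\ \ge\ z_e(t_e)\Big(\bar c_e-\sum_{b:\,e\sim b}\min\{\bar c_e,\,p_by_{eb}\}\Big),
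\]
since the right side is nonpositive whenever one of the minima equals $\bar c_e$. Summing over the green items that arrive after $T$ and are not vetoed, we get
\begin{equation}\label{eq:decomp}
\Alg\ \ge\ \Gain+\sum_b(\Rev_b-\Loss_b),
\end{equation}
where $\Loss_b:=\sum_{e\sim b}f_{eb}(t_e)$ and
$f_{eb}(t):=\one(t>T)\,z_e(t)\min\{\bar c_e,\,p_b(t)y_{eb}(t)\}$.

Fix a block $b$. By the definition of $T$, Lemma~\ref{lem:market}(ii) holds in every run for all $Q\in[\frac V{dB},3V]$ simultaneously. (It is trivial if $T=1$.) Call $e\sim b$ \emph{heavy at time $t$} if
\[
\bar c_e>\max\{V_b/(\eta B),\ \Rev_b(t)/R\},
\]
and \emph{light} otherwise. This is a causal condition. We split $\Loss_b$ according to the status of each item on arrival.

\paragraph{Heavy items.} The times at which $e$ is heavy form an initial interval. If $t>T$ is such a time, then $\bar c_e\in[\frac V{dB},3V]$ and $\Rev_b(t)<R\bar c_e$. Lemma~\ref{lem:market}(ii) with $Q=\bar c_e$ gives $\int_T^t\min\{p_b,\bar c_e\}\le8R\bar c_e/B$. As $y_{eb}\le1$, it follows that
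\[
\int_0^1f_{eb}(t)\,\one(e\text{ heavy at }t)\,dt\ \le\ 8Rx_e\bar c_e/B.
\]
This holds in every run, including those where $e$ never arrives. By the first equality in \eqref{eq:causal}, heavy items contribute at most $8RV_b/B$ to $\E\Loss_b$.

\paragraph{Light items.} Let $H:=\max\{V_b/(\eta B),\ \min\{3V,\Rev_b/R\}\}$. If $e$ is ever light, then $\bar c_e\le H\hat a_{eb}$. Indeed, if $\hat a_{eb}<1$ then $\bar c_e=\hat a_{eb}V_b/(\eta B)$, and otherwise we use $\bar c_e\le H$. Since $y_{eb}(t)$ is an average of entries of $a_e$ with weights that do not depend on $e$, the two inequalities in \eqref{eq:schedule} give
\[
\frac1{1-t}\sum_{\substack{e\sim b:\ t_e\ge t\\ e\text{ light at }t}}f_{eb}(t)\ \le\ \one(t>T)\cdot B\min\{p_b(t),\,4\eta H\}.
\]
The cap $Q:=4\eta H$ lies in $[\frac V{dB},3V]$, and $3RQ\le12RV_b/B+12\eta\Rev_b$. Apply the second form of \eqref{eq:causal} to each causal function $f_{eb}(t)\one(e\text{ light at }t)$. Then bound the resulting integral run by run, using the last display and Lemma~\ref{lem:market}(ii). Light items thus contribute at most $(1+12\eta)^2\,\E\Rev_b+24RV_b/B$ to $\E\Loss_b$.

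\medskip
Summing over the blocks, and using $\Delta R\le\eta B$,
\[
\sum_b\E[\Loss_b-\Rev_b]\ \le\ O(\eta)\,\E\Alg+\frac{32R}{B}\cdot5\Delta V\ \le\ O(\eta)\,(\E\Alg+V).
\]
The lemma follows from \eqref{eq:decomp} and $\Gain\le4V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Let $m:=m_0$ and $\eta:=\sqrt{(\ln D+\Delta\ln(m+1))/B}$. Note that $\ln(m+1)=O(\log(B\log d))$. If $\eta>\frac1{12}$ there is nothing to prove, so assume \eqref{eq:params}. Run \textsc{SparsePIP} without vetoes on the levels given by \textsc{Open}. Run \textsc{Bet} alongside it, and pick every item that either of them accepts.

For feasibility, fix a block and let $S$ be the total size it sells. A sale of size $y$ multiplies $\sum_{j\in b}(1+\eta)^{\load_j}$ by at most $1+\eta y$. Hence $(1+\eta)^{\load_j}\le D\exp(\eta S)$, and Lemma~\ref{lem:market}(i) gives
\[
\load_j\le\frac{S+\eta^{-1}\ln D}{1-\eta}\le\frac{K+R+\eta^{-1}\ln D}{(1-\eta)^2}\le\frac{(1-3\eta)B}{(1-\eta)^2}\le(1-\eta)B\le B-2.
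\]
This leaves room for \textsc{Bet}.

For the value, Lemmas~\ref{lem:schedule} and~\ref{lem:value} show that every reference solution satisfies
\begin{equation}\label{eq:final}
\E\Alg\ \ge\ \sum_ex_e\bar c_e\Pr[t_e>T]-O(\eta)V.
\end{equation}
With Lemma~\ref{lem:scale}, this proves the first claim.

Given an estimate $\widehat O$ of $V:=\OPT(\G)$, drop \textsc{Open} and \textsc{Bet}. Instead, open all levels in $[\widehat O/(\beta dB),\,6\beta\widehat O]$ at time $0$, and take $m:=B+1+\log(6\beta^2dB)$. Then $T=0$, and \eqref{eq:final} with an optimal $x$ and $\bar c=c$ proves the second claim.
\end{proof}

\section{Finding the Scale Without an Estimate}\label{sec:scale}

We now prove Lemma~\ref{lem:scale}. Put $\delta:=1/B$, $\Gamma:=8/\delta^3$, and $\Phi:=8dB^5$. Items of value zero are ignored.

\subsection{Algorithm}

The optimum may consist of many tiny items, so a single value need not reveal its scale. We therefore inflate values at random, as in priority sampling~\cite{DLT}. Draw independent uniform $U_e\in(0,1]$, and define the \emph{signal} $v_e:=c_e/\max\{U_e,\|a_e\|_\infty\}$. For $\theta>0$,
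\begin{equation}\label{eq:signal}
\Pr[v_e\ge\theta]=\one\big(c_e\ge\theta\|a_e\|_\infty\big)\cdot\min\{1,c_e/\theta\}.
\end{equation}

Item $f$ \emph{beats} $e$ if it arrives after $e$ and $v_f\ge v_e$. Let $\ell_e$ be the time from the last earlier item with a larger signal (or from $0$, if there is none) to $t_e$. At each time at most one item is the \emph{leader}. Let $M_e(t)$ be the total time for which $e$ has led up to time $t$. Once $e$ has arrived, its \emph{quota} is
\[
q_e(t):=\begin{cases}\delta\,\ell_e&\text{if $e$ has not been beaten by time $t$},\\
\Gamma\cdot M_e(u)&\text{if $e$ was most recently beaten at time $u\le t$}.\end{cases}
\]
The item is \emph{eligible} if $M_e(t)<q_e(t)$. The leader is the eligible item of largest signal, with ties going to the later item. Let $\theta(t)$ be its signal, or $0$ if no item is eligible. Quotas change only at arrivals, so the leader changes finitely often. Note that $M_e(t)\le q_e(t)$ at all times.

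\begin{algorithm}[H]
\caption{Procedures \textsc{Open} and \textsc{Bet}}
\begin{algorithmic}[1]
\State \textsc{Open}: After each tick, open every level $P$ such that $\theta(\cdot)$ has so far been in $[P/\Phi,P\Phi]$ for total time at least $\delta^3/4$.
\State \textsc{Bet}: Draw $\tau\in[0,1]$ uniformly. After time $\tau$, pick each item with $c_e\ge\theta(\tau)\|a_e\|_\infty$, as long as the value already picked is less than $\theta(\tau)$.
\end{algorithmic}
\end{algorithm}

Each instant counts towards at most $2\log\Phi+1$ levels, so \textsc{Open} opens at most $m_0$ of them. Apart from the last one, the items picked by \textsc{Bet} satisfy $\sum\|a_e\|_\infty<1$. Hence its load is at most $2$.

\subsection{Analysis}

Assume that \textsc{Bet} has expected value less than $V$, since otherwise we are done. Let
\[
\Vlo:=V/(dB^2),\qquad \Vhi:=\Gamma V/\delta=8B^4V.
\]
An item is \emph{huge} if $v_e>\Vhi$, and \emph{medium} if $v_e\in[\Vlo,\Vhi]$. Let $W$ be the set of times at which a huge item leads, and write $|\cdot|$ for Lebesgue measure. The arrival times of the huge items cut $[0,1)$ into \emph{gaps} $[h,h')$. Define the set $Z$ of \emph{bad} times to consist of those $s\in[0,1]$ for which
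\[
|W\cap[s,t]|>\tfrac12(t-s)\ \text{ for some }t>s,\qquad\text{or}\qquad|s-h|\le\delta(h'-h)\ \text{ for some gap }[h,h').
\]
Smaller signals affect neither the quota of a huge item nor whether it leads. So $W$ and $Z$ are functions of the signals and arrivals of the huge items alone.

We will use the following observation twice. At any time, the unbeaten items have decreasing signals in order of arrival, and their $\ell_e$'s are the differences of their consecutive arrival times. Consequently:
\begin{itemize}
\item[($*$)] The sum of $\ell_e$ over the unbeaten items with signal above a threshold equals the latest arrival time of an item with signal above that threshold (or $0$ if there is none).
\end{itemize}

\begin{lemma}[Few Bad Times]\label{lem:bad}
$\E|Z|\le6\delta$.
\end{lemma}

\begin{proof}
Call a time $t$ \emph{confirmed} if some item arriving after $t$ has signal at least $\theta(t)$. Condition on $\tau$, on all arrival times, and on the signals seen by time $\tau$. Let $\sigma$ be the total value of the later items with $c_e\ge\theta(\tau)\|a_e\|_\infty$. Then \textsc{Bet} collects at least $\min\{\theta(\tau),\sigma\}$. By \eqref{eq:signal} and a union bound, this is at least $\theta(\tau)$ times the conditional probability that $\tau$ is confirmed. So the set $W'$ of confirmed times in $W$ satisfies $\Vhi\,\E|W'|\le V$.

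By ($*$), the huge items that are never beaten have total quota at most $\delta$. A huge item last beaten at time $u$ leads for at most $\Gamma M_e(u)$ in all, and the times before $u$ at which it leads are confirmed. Hence $|W|\le\delta+\Gamma|W'|$, and $\E|W|\le2\delta$.

By Lemma~\ref{lem:sun}, the first condition defining $Z$ holds on a set of measure at most $2|W|$. The second holds on a set of measure at most $2\delta$.
\end{proof}

\begin{lemma}[Quick Response]\label{lem:response}
If a medium item arrives at a time $s\notin Z$, then $T\le s+3\delta$.
\end{lemma}

\begin{proof}
We may assume $s+\delta\le1$. Let $M(t)$ be the sum of $M_e(t)$ over all medium items. We claim that
\begin{equation}\label{eq:growth}
M(t)\ge\tfrac14\delta^2(t-s)\qquad\text{for all }t\in[s,1].
\end{equation}
This suffices. Every medium signal is within a factor $\Phi$ of every level in $[\frac V{dB},6V]$. So all these levels are open after the first tick at or after $s+\delta$, and ticks are at most $2\delta$ apart.

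Call a time \emph{idle} if no medium item is eligible. A medium item leads at every time that is neither idle nor in $W$. Let $[u,u')$ be the gap containing $s$. We prove \eqref{eq:growth} by induction over the gaps, first bounding $M$ at idle times $t\ge s$.
\begin{enumerate}
\item[(a)] Suppose $t<u'$. By ($*$), the unbeaten medium items have $\sum\ell_e\ge s-u\ge\delta(u'-u)$. They have used up their quotas, so $M(t)\ge\delta^2(u'-s)$.
\item[(b)] Suppose $t$ lies in a later gap $[h,h')$. Every medium item that led before $h$ was beaten at $h$, and has now used up its quota. By \eqref{eq:growth} at time $h$,
\[
M(t)\ge\Gamma M(h)\ge2(h-s)/\delta\ge(h-s)+(h'-h)\ge t-s.
\]
Here we used $h-s\ge\delta(h'-h)$, which holds because $s\notin Z$.
\end{enumerate}

Now take any $t>s$. Let $t^*$ be the supremum of the idle times in $[s,t)$, or $t^*=s$ if there are none. If there are none, or if one of them is at least $u'$, then $M(t^*)\ge t^*-s$ by (b) and continuity. Hence
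\[
M(t)\ge(t-s)-|W\cap[s,t]|\ge\tfrac12(t-s).
\]
In the remaining case there are idle times, and they all precede $u'$. If $t-s\le4(u'-s)$, then (a) gives \eqref{eq:growth}. Otherwise $M(t)\ge(t-u')-\frac12(t-s)\ge\frac14(t-s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $c_1$ be the value of $\gmax$. Put $\G_0:=\G$ if $c_1\le3V$, and $\G_0:=\G\setminus\gmax$ otherwise. Let $\mathcal E$ be the event that no item of $\G_0$ is huge.

Let $\sigma$ be the total value of the items of $\G\setminus\gmax$ with $c_e\ge\Vhi\|a_e\|_\infty$. Take all of them, scaled down if necessary so that $\sum x_e\|a_e\|_\infty=B$. This is a feasible solution of value at least $\min\{\sigma,B\Vhi\}$, so $\sigma\le V$. By \eqref{eq:signal}, $\Pr[\neg\mathcal E]\le4V/\Vhi\le\delta$.

Let $Z_0$ be the bad set computed from the huge items outside $\G_0$. It is independent of the times and signals of $\G_0$, and it equals $Z$ on $\mathcal E$. Lemma~\ref{lem:bad} gives $\E|Z_0|\le7\delta$.

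Call an item \emph{efficient} if $c_e\ge\Vlo\|a_e\|_\infty$. Any feasible $x$ has $\sum_ex_e\|a_e\|_\infty\le dB$, so it gets value at most $\Vlo\,dB=\delta V$ from inefficient items.

\paragraph{Case 1: $c_1\le3V$.} Take an optimal solution for $\G\setminus\gmax$, add $\gmax$, and scale by $1-\delta$. The result $x$ is feasible. With $\bar c=c$ it is a reference solution of value $(1-\delta)(V+c_1)$.

Call a green item a \emph{trigger} if $v_e\ge\Vlo$ and $t_e\notin Z_0$. On $\mathcal E$, Lemma~\ref{lem:response} applies to every trigger. So if a green item $e$ has $t_e\le T$, then one of the following holds. For each, we bound the expected sum of $x_ec_e$ over the items concerned.
\begin{itemize}
\item The event $\mathcal E$ fails, or $t_e\in Z_0$, or $e$ is inefficient. These contribute $O(\delta)V$.
\item Item $e$ is efficient, $t_e\notin Z_0$, and neither $e$ nor an earlier item is a trigger. Condition on $Z_0$ and all times. The efficient green items arriving outside $Z_0$ are then triggers independently, with probabilities $\min\{1,c_e/\Vlo\}$. Those with $c_e\ge\Vlo$ contribute nothing. Each other one contributes at most $\Vlo\Pr[e\text{ is the first trigger}]$. The total is at most $\Vlo\le\delta V$.
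\item Item $e$ is the first trigger. This contributes at most $(1-\delta)c_1$.
\item Item $e$ arrives within time $3\delta$ after the first trigger other than $e$. The arrival time of that trigger is independent of $t_e$, so this contributes at most $3\delta\cdot4V$.
\end{itemize}
Subtracting these from $(1-\delta)(V+c_1)$ leaves $(1-O(\delta))V$.

\paragraph{Case 2: $c_1>3V$.} Let the reference solution consist of $\gmax$ alone, with $\bar c_{\gmax}=3V$. The efficient items of $\G_0$ have total value at least $V/2$. By \eqref{eq:signal}, one of them has signal at least $\Vlo$, except with probability $\exp(-V/(2\Vlo))\le\delta$. Let $f$ be the first such item in a fixed ordering of $\G_0$. Then $t_f$ is uniform, and independent of $Z_0$ and $t_{\gmax}$. So with probability $\frac12-O(\delta)$, the event $\mathcal E$ holds, $f$ exists, $t_f\notin Z_0$, and $t_f+3\delta<t_{\gmax}$. In that event $t_{\gmax}>T$ by Lemma~\ref{lem:response}. Finally, $3V(\frac12-O(\delta))\ge(1-O(\delta))V$.
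\end{proof}

\section{A Lower Bound on the Budget}\label{sec:lower}

We derive Theorem~\ref{thm:lower} from the following statement. The notation in this section is independent of \S\ref{sec:pip} and \S\ref{sec:scale}.

\begin{theorem}\label{thm:lowerformal}
For all integers $\Delta,k\ge1$ and $r\ge2$ there is a family of instances with $\log d=O(\Delta r^{k+1}\log(2r\Delta))$ and with the following properties. All columns are $0/1$ vectors with at most $\Delta$ ones, and $n$ and $\OPT(\G)$ are the same throughout the family. For every $B\ge1$, every algorithm has, on some instance of the family, expected value at most
\[
\Big(\frac{2rB}{\Delta k}+\frac{16}r\Big)\OPT(\G\setminus\gmax).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $r=\lceil32/\rho\rceil$, so that the ratio $\rho$ forces $B\ge\rho\Delta k/(4r)$. For (i), take the largest $k$ for which the construction fits in $d$ rows, and pad with empty rows. If $c$ is small enough, then $k\ge1$ and $k=\Omega_\rho(\log\frac{\log d}{\Delta\log2\Delta})$. For (ii), apply (i) with the largest sparsity it allows, which is $\Omega_\rho(\log d/\log\log d)$.
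\end{proof}

\subsection{Construction}

Divide $[0,1]$ into $\Delta$ equal \emph{windows} of $k$ equal \emph{slots} each. Let
\[
S:=\Delta k,\qquad L:=\Delta r^{k+1},\qquad F:=2r\Delta.
\]
An item of \emph{height} $\ell\in[L]$ has value $F^\ell$. The pairs $(w,i)\in[\Delta]\times[k]$ are \emph{rungs}, and we order them lexicographically. Algorithm~\ref{alg:row} creates a row whose red items climb towards height $\ell$ and stop in window $j$. All its random choices are independent. The recursion ends because heights strictly decrease.

\begin{algorithm}[H]
\caption{$\Row(\ell,j)$}\label{alg:row}
\begin{algorithmic}[1]
\State Create a new row. \emph{Mark} each slot in windows $1,\dots,j$ with probability $1/r$.
\State For each rung $(w,i)\le(j,k)$, draw a gap $\gamma_{w,i}$ uniformly from $[r^{k-i+1}]$.
\State Give rung $(w,i)$ the height $h_{w,i}:=\ell-1-\sum_{(w,i)<(w',i')\le(j,k)}\gamma_{w',i'}$.
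\For{each $w\le j$ and $i$ such that window $w$ has an $i$-th marked slot and $h_{w,i}\ge1$}
\State Create a red item of height $h_{w,i}$, at a uniform time in that slot.
\State Give it a one in this row, and in a fresh $\Row(h_{w,i},j')$ for each $j'\in[\Delta]\setminus\{w\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $N$ be an integer to be fixed below. For each $\ell\in[L]$, the instance contains the following independent \emph{units}:
\begin{itemize}
\item $NF^{L-\ell}$ \emph{green units}. Each consists of a green item of height $\ell$, with ones in fresh rows $\Row(\ell,1),\dots,\Row(\ell,\Delta)$, together with everything these calls create.
\item $N$ \emph{test units}. Each consists of a \emph{test row} $\Row(\ell,\Delta)$ and everything this call creates.
\end{itemize}
The green columns have disjoint supports, so $\OPT:=\OPT(\G)=NLF^L$ and $\OPT(\G\setminus\gmax)\ge\OPT/2$.

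\begin{lemma}\label{lem:red}
The red items have total value at most $2\OPT/r$.
\end{lemma}

\begin{proof}
We show by induction on $\ell$ that a call $\Row(\ell,j)$ creates value at most $F^\ell/(r\Delta)$. The items it places in its own row have distinct heights $h<\ell$. By induction, each of them, with its other rows, accounts for at most $(1+1/r)F^h$. The total is at most $(1+1/r)F^\ell/(F-1)\le F^\ell/(r\Delta)$, since $F-1\ge(r+1)\Delta$. So the green units and the test units each hold red value at most $\OPT/r$.
\end{proof}

Thus there are at most $2\OPT$ items and at most $d:=3\Delta\OPT$ rows. Name the rows by a uniformly random injection into $[d]$. Add red items with zero value and zero column at time $1$, to make $n=2\OPT$. Nothing in the construction depends on the green arrival times, so it is a distribution over valid Byzantine instances. It suffices to bound the algorithm's expected value under this distribution.

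\subsection{Analysis}

We compare green items with the red items in test rows. A \emph{candidate} in slot $s$ of window $w$ is one of the following:
\begin{itemize}
\item a green item arriving in slot $s$, provided that $s$ is unmarked in its $w$-th row, which we call its \emph{main row};
\item a red item placed in slot $s$ of a test row, which is then its main row.
\end{itemize}
Let $i-1$ be the number of marked slots of the main row that precede $s$ in window $w$. Define the \emph{jump} of the candidate by
\[
J:=1+\sum_{i'\ge i}\gamma_{w,i'}\quad\text{(green)},\qquad\qquad J:=\gamma_{w,i}\quad\text{(red)}.
\]
Its \emph{type} $\tau$ consists of $s$, its height $\ell$, its jump $J$, and the \emph{past} of its main row. The past means the marks before slot $s$ and the gaps before rung $(w,i)$.

For both colors, an earlier rung has height $\ell-J$ minus the gaps strictly between it and $(w,i)$. So the type determines, in the same way for both colors, the slots and heights of the earlier items in the main row.

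There are at most $\Lambda:=S\cdot L\cdot2r^k\cdot2^S\cdot r^{kS}$ types. We set $N:=4r^4\Lambda^2$. Since $\log\Lambda=O(\Delta k^2\log r+\log L)=O(L)$, we have $\log d=O(L\log F)$, as required.

Let $X_\tau$ and $Y_\tau$ be the numbers of green and red candidates of type $\tau$. Let $\alpha_\tau$ be the fraction of these $X_\tau+Y_\tau$ candidates that the algorithm accepts, or $0$ if there are none.

\begin{lemma}[Colors Are Hidden]\label{lem:exchange}
The expected numbers of accepted green and red candidates of type $\tau$ are $\E[X_\tau\alpha_\tau]$ and $\E[Y_\tau\alpha_\tau]$, respectively.
\end{lemma}

\begin{proof}
Let $\tau$ have slot $s$, window $w$, and height $\ell$. A unit has at most one candidate of type $\tau$. Condition on which units have one, on all other units, and on the algorithm's coins.

Split each unit that has such a candidate into two parts. Its \emph{tail} consists of the red items of the main row after slot $s$, with everything created for them. Its \emph{head} is the rest: the candidate with its arrival time, its other $\Delta-1$ rows with everything they create, and the main row with its earlier items and everything created for them.

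For both colors, the candidate's time is uniform in slot $s$, and its other rows are independent copies of $\Row(\ell,j')$ for $j'\ne w$. The slots and heights of the earlier items in the main row are fixed by $\tau$. So, ignoring the color of the candidate, the heads are identically distributed, mutually independent, and independent of the tails.

Permute the heads uniformly at random among these units. Rows keep their names, each tail is attached to the main row of its new head, and each candidate takes the color that belongs to its new unit. This preserves the distribution of the input. The only columns that change belong to items arriving after slot $s$. Hence the algorithm sees the same input through slot $s$, and accepts the same heads, whatever the permutation is. Each head lands in a green unit with probability $X_\tau/(X_\tau+Y_\tau)$, which proves the lemma.
\end{proof}

Fix a slot $s$. Let $\mu_s$ be the law of the type of a green item whose height is uniform in $[L]$, given that it is a candidate in slot $s$. Let $\nu_s$ be the law of the type at slot $s$ of a test row $\Row(\ell',\Delta)$ with $\ell'$ uniform in $[L]$, given that $s$ is marked. In defining $\nu_s$ we also allow heights $\ell\le0$. These give no candidate, and we put $\alpha_\tau=0$ for them.

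\begin{lemma}[Types Are Similar]\label{lem:tv}
The total variation distance between $\mu_s$ and $\nu_s$ is at most $4/r$.
\end{lemma}

\begin{proof}
The past has the same law in both cases. Condition on it, which fixes the rung $(w,i)$. We compare both laws of $(\ell,J)$ with the uniform law on $[L]\times[r^{k-i+1}]$. Recall that shifting a uniform variable on $[u]$ by an independent integer of magnitude at most $u'$ changes its law by at most $u'/u$.

Under $\mu_s$, the height is uniform and independent of $J$. The jump is $\gamma_{w,i}$ shifted by at most $1+r+\dots+r^{k-i}\le2r^{k-i}$. So the distance is at most $2/r$.

Under $\nu_s$, the jump is uniform and independent of the height. The height is $\ell'$ shifted by at most $1+\Delta(r+\dots+r^k)\le2\Delta r^k=2L/r$. So the distance is again at most $2/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerformal}]
For a type $\tau$ with slot $s$ and height $\ell\in[L]$, we have
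\[
F^\ell\,\E X_\tau\le\frac{\OPT}S\,\mu_s(\tau),\qquad \E Y_\tau=\frac{NL}r\,\nu_s(\tau).
\]
Both $X_\tau$ and $Y_\tau$ are sums of independent indicators, one per unit. Their standard deviations are at most $\sqrt{NF^{L-\ell}}$ and $\sqrt{NL}$. Since $\alpha_\tau\in[0,1]$, it follows that
\begin{equation}\label{eq:conc}
F^\ell\,\E[X_\tau\alpha_\tau]\le\frac{\OPT}S\mu_s(\tau)\,\E\alpha_\tau+\frac{\OPT}{\sqrt N},\qquad
\E[Y_\tau\alpha_\tau]\ge\frac{NL}r\nu_s(\tau)\,\E\alpha_\tau-\sqrt{NL}.
\end{equation}

The algorithm accepts at most $B$ items in each of the $NL$ test rows. By Lemma~\ref{lem:exchange}, $\sum_\tau\E[Y_\tau\alpha_\tau]\le BNL$. The second bound in \eqref{eq:conc} then gives
\[
\sum_s\sum_\tau\nu_s(\tau)\,\E\alpha_\tau\ \le\ rB+r\Lambda/\sqrt N.
\]
Combine this with Lemmas~\ref{lem:exchange} and~\ref{lem:tv} and the first bound in \eqref{eq:conc}. The expected value of the accepted green candidates is at most
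\[
\OPT\cdot\Big(\frac4r+\frac{rB}S+\frac{(r+1)\Lambda}{\sqrt N}\Big)\ \le\ \OPT\cdot\Big(\frac{rB}S+\frac5r\Big).
\]
A green item fails to be a candidate with probability $1/r$, and the red items are worth at most $2\OPT/r$ by Lemma~\ref{lem:red}. So the algorithm's expected value is at most $(rB/S+8/r)\OPT$. The theorem follows from $\OPT\le2\OPT(\G\setminus\gmax)$.
\end{proof}

\section{Byzantine Packing with Small Budgets}\label{sec:small}

Theorem~\ref{thm:small} consists of the cases $(\Delta,1)$ and $(1,d)$ of the following result.

\begin{theorem}
For $(\Delta,D)$-sparse instances with $B\ge2$, there is an algorithm with expected value
\[
\Omega\Big((\Delta D)^{-\frac1{B-1}}\cdot\min\Big\{1,\frac B{\Delta\log(\Delta\log d)}\Big\}\Big)\cdot\OPT(\G\setminus\gmax).
\]
\end{theorem}

\paragraph{The Algorithm.} We simulate a larger budget and subsample the accepted items. Let $\eta$ be a small absolute constant, and put
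\[
B':=\max\{B,\ C\Delta\log(\Delta\log d)\},\qquad F:=55(\Delta D)^{1/(B-1)},\qquad q:=\frac{B-1}{FB'}.
\]
For large enough $C=C(\eta)$, condition \eqref{eq:params} holds with budget $B'$ and $m=m_0(B')$. All procedures are run with budget $B'$. With probability $\frac12$ we run only \textsc{Bet}. Otherwise we run \textsc{SparsePIP} with \textsc{Open}, modified as follows:
\begin{itemize}
\item Each accepted item is actually picked with probability $q$, independently. Its sales are recorded in either case.
\item We take $\lambda_j$ proportional to $F^{\load_j}$, where $\load_j$ counts only the items actually picked.
\item Item $e$ is vetoed if $\load_j>B-1$ for some row $j$ with $a_{ej}>0$.
\end{itemize}
Both branches respect the true budget $B$.

\paragraph{The Analysis.} We first bound the probability of a veto. Fix all times and signals, and a block $b$. Let $\Psi:=\sum_{j\in b}F^{\load_j}$, and let $S$ be the size sold so far in $b$. A sale of size $y$ multiplies $\Psi$ by at most $1+qFy$ in expectation, so $\Psi\exp(-qFS)$ is a supermartingale. Lemma~\ref{lem:market}(i) gives $S\le B'$, so at the end $\E\Psi\le D\exp(B-1)$. By Markov's inequality, some row of $b$ exceeds load $B-1$ with probability at most
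\[
D\exp(B-1)/F^{B-1}\le1/(16\Delta).
\]
Hence each green item is vetoed with probability at most $\frac1{16}$.

Let $V$ be the optimum of $\G\setminus\gmax$ with budget $B'$, which is at least the benchmark. If \textsc{Bet} has expected value at least $V$, we are done. Otherwise, take the reference solution from Lemma~\ref{lem:scale}. The functions $z_e(t):=(1-t)x_e$ satisfy \eqref{eq:schedule}. Discarding the items that are vetoed or arrive after time $\frac{15}{16}$, we get
\[
\E\Gain\ \ge\ \frac1{16}\sum_ex_e\bar c_e\Big(\Pr[t_e>T]-\frac18\Big)\ \ge\ \frac1{16}\Big(\frac12-O(1/B')\Big)V.
\]
For small enough $\eta$, Lemma~\ref{lem:value} shows that the accepted items have expected value $\Omega(V)$. The coin that decides whether an item is picked is independent of its acceptance. So the picked items have expected value $\Omega(qV)$, which is the claimed bound. \qed

\appendix
\bigskip
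\noindent{\LARGE\bfseries Appendix}

\section{Useful Prior Results}

\begin{lemma}[Bernstein's Inequality; see {\cite[Theorem 2.8.4]{Ver}}]\label{lem:bern}
Let $Y$ be a sum of independent $[0,1]$-valued variables with $\E Y\le\mu$. Then $\Pr[Y>\mu+u]\le2\exp\big(-\frac{u^2}{2\mu+2u/3}\big)$ for $u>0$. In particular, $\Pr[Y>\mu+2\sqrt{\mu\kappa}]\le2\exp(-\kappa)$ for $0<\kappa\le\mu$.
\end{lemma}

\begin{lemma}[One-Sided Maximal Inequality~\cite{Riesz}]\label{lem:sun}
For a measurable $W\subseteq[0,1]$, the set of $s$ such that $|W\cap[s,t]|>\frac12(t-s)$ for some $t>s$ has measure at most $2|W|$.
\end{lemma}

\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

We scale $x$ down by a time-dependent factor, much as in~\cite[Lemma 1]{KRTV}. Let $\kappa:=\eta^2B\ge1$, and fix $t\le1-\eta$.

The remaining load $\sum_{e:\,t_e\ge t}x_ea_{ej}$ of a row $j$ has mean at most $\mu:=(1-t)B$. The remaining load $\sum_{e:\,t_e\ge t}x_e\hat a_{eb}$ of an auxiliary row has mean at most $\mu:=(1-t)\eta B$. In both cases $\mu\ge\kappa$. Call a row of either kind \emph{crowded} at time $t$ if its remaining load exceeds $\mu+3\sqrt{\mu\kappa}$. This threshold equals $\mu(1+3\eta/\sqrt{1-t})$ for an ordinary row, and is at most $4\mu$ for an auxiliary row.

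Define
\[
z_e(t):=\frac{x_e}{1+3\eta/\sqrt{1-t}}
\]
if $t\le1-\eta$ and $e$ has no nonzero entry in a row that is crowded at time $t$. Otherwise let $z_e(t):=0$. These functions are causal and satisfy \eqref{eq:schedule}.

Condition on $t_e=t\le1-\eta$. Item $e$ has nonzero entries in at most $\Delta(D+1)$ rows of the two kinds, and it adds at most $1\le\sqrt{\mu\kappa}$ to each. Apply Lemma~\ref{lem:bern} to the other items. One of these rows is crowded with probability at most
\[
4\Delta D\exp(-\kappa)\ \le\ \frac{4\Delta}{(m+1)^\Delta}\ \le\ \frac4B\ \le\ \eta.
\]
Therefore
\[
\E z_e(t_e)\ \ge\ x_e\Big(1-\eta-\eta-\int_0^1\frac{3\eta}{\sqrt{1-t}}\,dt\Big)=(1-8\eta)x_e.
\]
This proves the lemma. \qed

\end{document}
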